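\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\nX}{\mathbf X_n}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\bbR}{\mathbb R}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbE}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\bPhi}{\bar\Phi}

\title{The Price of Frequentist Feasibility in Bayesian\\ Chance-Constrained Design Is Exactly Twice the Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solution of a Bayesian joint chance-constrained program meets its constraints with posterior probability $\beta$. Over repeated samples it can violate the true constraints with probability arbitrarily close to one, even when they are jointly convex in the design and the parameter. For such constraints we prove that the midpoint of two solutions, computed from independent samples, is infeasible with probability at most $2(1-\beta)$ and has no larger expected cost. The bound involves neither the dimension nor the number of constraints. It holds at every sample size in Gaussian and exponential models, and asymptotically in regular parametric models. Doubling the data is also necessary. In the Gaussian model, procedures that match the Bayesian cost using $c<2$ times the data have worst-case violation probability one. For $c\ge2$, the best worst-case probability is $(1-\beta)^{c-1+o(1)}$ as $\beta\to1$. We also determine the exact variance inflation that a mean-field variational posterior needs for the guarantee to hold.
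\end{abstract}

\section{Introduction}

Designing a system under constraints amounts to solving
\begin{align*}\tag{TP}
\text{minimize} &\quad f(x,\xi)\\
\text{s.t.} &\quad g_i(x,\xi)\le 0,\quad i=1,\ldots,m,
\end{align*}
at the true value $\xi_0$ of a parameter $\xi\in\bbR^d$. The design $x$ ranges over a convex set $\cX\subseteq\bbR^p$, and $\xi_0$ is known only through a sample $\nX$ of size $n$. \citet{JHR20} describe the unknown parameter by its posterior $\pi(\cdot|\nX)$ and solve
\begin{align*}\tag{BJCCP}
\text{minimize} &\quad \bbE_{\pi(\xi|\nX)}[f(x,\xi)]\\
\text{s.t.} &\quad \pi\big(g_i(x,\xi)\le0,\ i=1,\ldots,m\,\big|\,\nX\big)\ge\beta .
\end{align*}
They call the program (VBJCCP) when a variational approximation takes the place of $\pi$. Throughout, $\beta\in(\frac12,1)$.

The chance constraint is meant to produce a design that works on the real system. In this direction, \citet{JHR20,JHR23} bound the probability that an infeasible point, \emph{fixed in advance}, passes the chance constraint. Such a bound does not cover the optimizer, which is selected with the same data. Optimizing against a confidence ellipsoid does cover it, at the expense of safety margins of order $\sqrt{d/n}$. Bayesian formulations avoid these margins \citep{Gupta19}, but they do so by changing the meaning of feasibility, as \citet{LamQian19} point out. Can one have the cost of the Bayesian design together with a frequentist guarantee?

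We show that one can when the constraints are jointly convex, and that the price is exactly twice the data. The procedure is to solve (BJCCP) on each half of a sample of size $2n$ and average the two designs. In the Gaussian model, among others, the average is truly feasible with probability at least $2\beta-1$, in any dimension (Theorem~\ref{thm:avg}). No smoothness, uniqueness or constraint qualification is needed. With fewer than $2n$ observations, no procedure of any kind matches the Bayesian cost and keeps a positive confidence level across problems. Theorem~\ref{thm:price} proves this and gives the optimal exponent of the violation probability above the threshold. To our knowledge, neither half of this statement was known. Appendix~\ref{app:other} compares it with other data-driven methods.

The lower bound uses a linear program whose cost coefficients are unknown, as (TP) allows. For costs that do not depend on $\xi$, we prove only that the price lies between $3/2$ and $2$. Its exact value in that case remains open.

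\section{Averaging for Chance-Constrained System Design}

Let $\Phi$ be the standard normal distribution function, $\bPhi=1-\Phi$, $\alpha=1-\beta$ and $z=\Phi^{-1}(\beta)>0$. We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and take all maps to be measurable. Put
\[
K=\{(x,\xi)\in\cX\times\bbR^d:\ g_i(x,\xi)\le0\text{ for all }i\},\qquad K_x=\{\xi:(x,\xi)\in K\}.
\]
Let $q(\cdot|\nX)$ be the distribution used in the program, exact or variational. The chance constraint reads $q(K_x|\nX)\ge\beta$. The \emph{violation probability} of a data-driven design $\hat x$ is $\bbP_{\xi_0}((\hat x,\xi_0)\notin K)$, where the probability is over the data.

\begin{assumption}\label{ass}
The set $K$ is closed and convex, and $f(\cdot,\xi)$ is convex for every $\xi$.
\end{assumption}

This is Pr\'ekopa's condition, under which the program is convex whenever $q$ is log-concave \citep{Prekopa03}. It covers convex programs with uncertain right-hand sides and, after taking logarithms, geometric programs with uncertain coefficients. Appendix~\ref{app:queue} gives a queueing example. By the \emph{Gaussian model} we mean independent observations from $\cN(\xi,\Sigma)$ with known $\Sigma\succ0$ and a flat prior. Its posterior is $\cN(\bar X_n,\Sigma/n)$, where $\bar X_n$ is the sample mean.

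Two things separate posterior feasibility from true feasibility.
\begin{enumerate}[leftmargin=*]
\item \textit{Selection by the optimizer:} The set $K_{\hat x}$ is a credible set whose shape is chosen after seeing the data. It can be thin in exactly the direction in which the estimate is wrong.
\item \textit{Overconfidence of the approximation:} Mean-field posteriors understate the variance \citep{WangBlei19}, and in high dimension a small relative error can be decisive.
\end{enumerate}
The worst case of the first effect can be computed exactly.

\begin{proposition}\label{prop:single}
In the Gaussian model of dimension $d$, let $q=\cN(\bar X_n,\lambda\Sigma/n)$ with $\lambda>0$. The supremum of the violation probability of the optimizer, over $\xi_0$ and over problems satisfying Assumption~\ref{ass}, is $\bbP(\chi^2_d>\lambda z^2)$.
\end{proposition}

For the exact posterior with $\beta=0.95$ and $d=10$, this exceeds $0.98$. Widening the posterior repairs it only when $\lambda$ is of order $d$.

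Instead, take two independent samples $\nX^{(1)},\nX^{(2)}$ with the same law. Let $\hat x(\cdot)$ be any rule that returns a point satisfying the chance constraint, for instance an optimizer, and set
\begin{equation*}\tag{AVG}
\bar x=\tfrac12\big(x^{(1)}+x^{(2)}\big),\qquad x^{(j)}=\hat x(\nX^{(j)}).
\end{equation*}
To see why this helps, consider the Gaussian model with sample means $T_1,T_2$. Given the first sample, $T_1+(\xi_0-T_2)$ is an exact draw from the first posterior, and the same holds with the samples exchanged. Hence each of the points
\begin{equation}\label{eq:pair}
\big(x^{(1)},\ \xi_0+T_1-T_2\big),\qquad \big(x^{(2)},\ \xi_0+T_2-T_1\big)
\end{equation}
lies in $K$ with probability at least $\beta$. Their midpoint is $(\bar x,\xi_0)$.

Letting each half check a choice made on the other, with a union bound over the two checks, is the device of cross-screening in multiple testing \citep{ZSR18}, which builds on \citet{BH13}. Averaging solutions across replications is a familiar way to reduce variance in stochastic programming \citep[see][]{DiaoSen24}. The new point in \eqref{eq:pair} is that the two posterior draws are mirror images about the truth. Convexity then gives feasibility without any check being carried out and without any increase in cost.

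\subsection{Theoretical properties of (AVG)}

Proofs are in Appendix~\ref{app:proofs}. In the first result the law of the data is arbitrary. The statistic $T=T(\nX)\in\bbR^d$ is needed only for the analysis, so it may depend on $\xi_0$. The matrix $S\succ0$ is deterministic, and $\|U\|_{\psi_2}=\inf\{t>0:\bbE e^{U^2/t^2}\le2\}$. If either program has no feasible point, no design is issued and no violation is counted.

\begin{theorem}\label{thm:avg}
Under Assumption~\ref{ass}, $f(\bar x,\xi_0)\le\frac12f(x^{(1)},\xi_0)+\frac12f(x^{(2)},\xi_0)$, and
\[
\bbP_{\xi_0}\big((\bar x,\xi_0)\notin K\big)\le2\alpha+2\eta
\]
in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The law of $\xi-T$ under $q(\cdot|\nX)$ equals the sampling law of $\xi_0-T$. Here $\eta=0$.
\item $T\sim\cN(\xi_0,S)$ and $q=\cN(T,\Gamma(\nX))$, where $\Gamma(\nX)\succeq S$ with probability at least $1-\eta$.
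\item $\beta\ge\frac34$, $\|v^\top(T-\xi_0)\|_{\psi_2}^2\le v^\top Sv$ for all $v$, and $q=\cN(T,\Gamma(\nX))$, where $\Gamma(\nX)\succeq C^2S$ with probability at least $1-\eta$. Here $C$ is an absolute constant.
\item As $n\to\infty$ with $d$ fixed, $\sqrt n(T-\xi_0)\Rightarrow\cN(0,S)$, and for some fixed $\Gamma\succeq S$ the total variation distance between $q$ and $\cN(T,\Gamma/n)$ tends to zero in probability. Here $\eta=\eta_n\to0$, and $\eta_n$ does not depend on $p$, $K$, $f$ or the rule $\hat x$.
\end{enumerate}
\end{theorem}

Case (a) includes the Gaussian model and the exponential model of Appendix~\ref{app:queue}. Case (c) needs no correctly specified likelihood. Case (d) holds for the exact posterior under the conditions of the Bernstein--von Mises theorem \citep[Theorem~10.1]{vdV98}, with $\Gamma=S$ the inverse Fisher information.

Could a different procedure do as well with less data? Work in the Gaussian model. An \emph{instance} consists of $d$, $\Sigma$, a problem satisfying Assumption~\ref{ass}, and an optimizer $x_n(\bar X_n)$ of (BJCCP), which must exist for all data and have integrable true cost at every $\xi$. A \emph{procedure} is any $\cX$-valued function $\tilde x$ of $N$ observations. It may be randomized and tailored to the instance. It \emph{matches} the Bayesian design if
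\[
\bbE_\xi f(\tilde x,\xi)\le\bbE_\xi f(x_n,\xi)\qquad\text{for all }\xi\in\bbR^d .
\]
With the convention $\inf\emptyset=1$, define
\[
R_\beta(n,N)=\sup_{\text{instances}}\ \inf_{\text{matching }\tilde x}\ \sup_{\xi}\ \bbP_\xi\big((\tilde x,\xi)\notin K\big).
\]

\begin{theorem}\label{thm:price}
Let $c=N/n$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $c<2$, then $R_\beta(n,N)=1$ for every $\beta$.
\item If $c\ge2$, then $R_\beta(n,N)\le2\bPhi\big(z\sqrt{c-1}\big)\le2(1-\beta)$.
\item If $c\ge2$, then $R_\beta(n,N)=(1-\beta)^{c-1+o(1)}$ as $\beta\to1$.
\end{enumerate}
The lower bounds already hold for linear programs, however ties among optimizers are broken.
\end{theorem}

The procedure behind (ii) draws $G\sim\cN(0,(\frac1n-\frac1N)\Sigma)$ independently of the data and returns
\begin{equation}\label{eq:anti}
\tilde x=\tfrac12\big(x_n(\bar X_N+G)+x_n(\bar X_N-G)\big).
\end{equation}
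For $N=2n$ it has the same law as (AVG). Splitting a Gaussian observation by adding noise is known as data fission \citep{RY23,LDWR21}, and \citet{LPS24} use antithetic noise in cross-validation.

We turn to the variational approximation. The mean-field approximation of $\cN(\bar X_n,\Sigma/n)$ is $\cN(\bar X_n,D/n)$, where $D$ is diagonal with $D_{ii}=1/(\Sigma^{-1})_{ii}$. Let $\lambda^*(\Sigma)$ be the largest eigenvalue of $D^{-1}\Sigma$.

\begin{proposition}\label{prop:mf}
In the Gaussian model, apply (AVG) to optimizers of (VBJCCP) with $q=\cN(\bar X_n,\lambda D/n)$, $\lambda>0$, under Assumption~\ref{ass}.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\lambda\ge\lambda^*(\Sigma)$, the violation probability is at most $2\alpha$.
\item Fix $\Sigma_0\succ0$ and $\lambda<\lambda^*(\Sigma_0)$. Among models whose covariance is block diagonal with every block equal to $\Sigma_0$, the violation probability can be arbitrarily close to one.
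\end{enumerate}
\end{proposition}

The numerical example of \citet{JHR20} has two coordinates with unit variances and covariance $\sigma_{12}$. For this block, $\lambda^*=1/(1-|\sigma_{12}|)$. In the worst case, therefore, every nonzero correlation calls for inflation, whatever its sign.

The last two results concern the scope of Theorem~\ref{thm:price}. First, extra data are needed even when the cost is known.

\begin{proposition}\label{prop:known}
If $N/n<3/2$, then $R_\beta(n,N)=1$ even when the instances are restricted to linear programs with known cost and uncertain right-hand sides.
\end{proposition}

Second, constraints such as $\xi^\top x\le1$ also give convex chance-constrained programs \citep{Lagoa05}, although they are not jointly convex. For these no finite price exists, but the violation of (AVG) can be bounded from the data.

\begin{proposition}\label{prop:bilinear}
\begin{enumerate}[label=(\alph*),leftmargin=*]
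\item If instances with the constraint $\xi^\top x\le1$ are admitted, then $R_\beta(n,N)=1$ for all $n$ and $N$.
\item Let $g_i(x,\xi)=h_i(x,\xi)+\xi^\top B_ix$ with $h_i$ finite and jointly convex, and put $T_j=T(\nX^{(j)})$. In each case of Theorem~\ref{thm:avg}, outside an event of probability at most $2\alpha+2\eta$,
\[
g_i(\bar x,\xi_0)\le\tfrac12(T_2-T_1)^\top B_i\big(x^{(1)}-x^{(2)}\big)\qquad\text{for all }i.
\]
\end{enumerate}
\end{proposition}

The right side is observable when $T$ is. It is related to the cross-validation corrections for optimistic bias in \citet{IYF18}.

\appendix

\section{A Capacity Design Problem}\label{app:queue}

The following is a network counterpart of the staffing example of \citet{JHR20}. Averaging needs a convex design set, so the decision is server speed instead of an integer number of servers.

An open Jackson network receives Poisson streams with unknown rates $\lambda_j$. A job from stream $j$ makes a known mean number $a_{kj}$ of visits to station $k$. Work at station $k$ is exponential with unknown rate $\mu_k$, and its single server runs at speed $e^{x_k}$. Let $\xi$ collect the logarithms of all rates. The load
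\[
\rho_k(x,\xi)=\sum_ja_{kj}\exp(\log\lambda_j-\log\mu_k-x_k)
\]
is jointly convex, and the mean number of jobs at the station is $\rho_k/(1-\rho_k)$. For nonnegative weights $c_k,w_{ik}$ and a cap $\bar\rho<1$, consider
\begin{align*}\tag{TP-N}
\text{minimize}&\quad\sum_kc_ke^{x_k}\\
\text{s.t.}&\quad\rho_k\le\bar\rho\ \text{ for all }k,\qquad\sum_kw_{ik}\frac{\rho_k}{1-\rho_k}\le b_i\ \text{ for all }i.
\end{align*}
The map $t\mapsto t/(1-t)$ is increasing and convex on $[0,1)$, so Assumption~\ref{ass} holds.

Suppose a sample contains $n$ independent exponential observations for each rate $\nu$, with sum $H_\nu$, and use the priors $d\nu/\nu$. Under the posterior, the products $\nu H_\nu$ are independent $\mathrm{Gamma}(n,1)$ variables. At the true rates they have the same joint law under sampling. This is case (a) of Theorem~\ref{thm:avg}, with $T=(-\log H_\nu)_\nu$. Hence the geometric means of the two recommended speeds meet all true congestion targets with probability at least $2\beta-1$, for every $n\ge1$ and every network size.

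\section{Other Data-Driven Routes to a Feasible Design}\label{app:other}

\textbf{Confidence regions.} In the Gaussian model with known cost, one can fix a set $U$ with $\cN(0,\Sigma/n)(U)\ge\beta$ and minimize the cost subject to $\bar X_n+U\subseteq K_x$. The result is truly feasible with probability at least $\beta$, but a good shape for $U$ depends on the problem and on $\xi_0$. Every such design satisfies the constraint of (BJCCP). So (AVG) with $2n$ observations has expected cost no larger than the best of these designs with $n$ observations, even if $U$ is chosen knowing $\xi_0$.

\textbf{Smaller regions.} \citet{YM20} treat constraints linear in the parameter. They shrink the ellipsoid to a radius that is asymptotically free of $d$, assuming a unique optimum and using a Bonferroni correction over the constraints. \citet{HHL21} learn the shape of an uncertainty set on one part of the data and calibrate its size on the other. This gives a dimension-free feasibility guarantee for chance constraints on a future observation.

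\textbf{Validation.} \citet{LamQian19} compute a path of candidate solutions and select among them on held-out data. They prove feasibility up to a normal approximation error, and asymptotic optimality within the path.

The last three methods apply to problems outside Assumption~\ref{ass}. None of them is shown to match the cost of the Bayesian design in finite samples. By Theorem~\ref{thm:price}(i), no method can do so in general with fewer than $2n$ observations while keeping a feasibility guarantee.

\section{Proofs}\label{app:proofs}

Let $\gamma=\cN(0,I_d)$. We use two classical inequalities. Ehrhard's inequality states that
\[
\Phi^{-1}\big(\gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B))
\]
for convex $A,B$ of measure in $(0,1)$ and $t\in[0,1]$ \citep{Ehrhard83}. The Gaussian isoperimetric inequality states that if $\gamma(A)\ge\Phi(u)$, then the $r$-neighborhood of $A$ has measure at least $\Phi(u+r)$ \citep{Borell75}.

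\subsection{Proof of Proposition~\ref{prop:single}}

The first lemma collects standard consequences of these inequalities. Its dilation step is due to \citet{LS70}.

\begin{lemma}\label{lem:gauss}
Let $A$ be closed and convex, $\Gamma\succ0$, $u>0$, and $\cN(0,\Gamma)(A)\ge\Phi(u)$.
\begin{enumerate}
\item $A$ contains every $v$ with $v^\top\Gamma^{-1}v<u^2$.
\item If $S\succ0$, $t\ge1$ and $t^2S\preceq\Gamma$, then $\cN(0,S)(A)\ge\Phi(tu)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), change coordinates so that $\Gamma=I$. If $v\notin A$, there is a unit vector $w$ with $A\subseteq\{y:w^\top y\le w^\top v\}$. Hence $\Phi(u)\le\Phi(|v|)$.

For (2), assume $A\ne\bbR^d$ and put $S'=t^2S$. The function $\psi(y)=\Phi^{-1}(\cN(0,S')(A-y))$ is finite, and it is concave by Ehrhard's inequality. So $\psi(y)\le\psi(0)+b^\top y$ for some vector $b$. With $U\sim\cN(0,\Gamma-S')$,
\[
\Phi(u)\le\bbE\,\Phi(\psi(U))\le\bbE\,\Phi(\psi(0)+b^\top U)=\Phi\left(\frac{\psi(0)}{\sqrt{1+\mathrm{Var}(b^\top U)}}\right).
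\]
Since $u>0$, this gives $\psi(0)\ge u$, which settles $t=1$. For $t>1$, change coordinates so that $S'=I$. By (1), the set $tA=A+(t-1)A$ contains the open $(t-1)u$-neighborhood of $A$. Isoperimetry gives $\cN(0,S)(A)=\gamma(tA)\ge\Phi(tu)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
After a linear change of parameter, $Y=\bar X_n\sim\cN(\xi_0,I)$. By Lemma~\ref{lem:gauss}(1), every $x$ that passes the chance constraint is truly feasible when $|Y-\xi_0|<z\sqrt\lambda$. This is the upper bound.

For the lower bound, take $\cX=\bbR^d$, $f=\xi^\top x$, the single constraint $|x+\xi|\le b$, and $\xi_0=0$. Let $G\sim\gamma$. The probability $\bbP(|v+\sqrt\lambda G|\le b)$ is a continuous, strictly decreasing function of $|v|$. For large $b$ the chance constraint therefore reads $|x+Y|\le r_b$ for some $r_b>0$. For each fixed $t$,
\[
\bbP\big(|(b-t)e_1+\sqrt\lambda G|\le b\big)\to\Phi(t/\sqrt\lambda)\qquad\text{as }b\to\infty,
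\]
so $b-r_b\to z\sqrt\lambda$. The optimizer is $x=-Y-r_bY/|Y|$, which is infeasible exactly when $|Y|>b-r_b$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}

\begin{lemma}\label{lem:swap}
Suppose each $K_x$ is closed and convex, and let $\mu$ be the sampling law of $\xi_0-T$. Suppose that, for all data in a set $E$ of probability at least $1-\eta'$ and all closed convex $A$,
\begin{equation}\label{eq:cal}
q\big(T(\nX)+A\,\big|\,\nX\big)\ge\beta\quad\Longrightarrow\quad\mu(A)\ge1-\alpha'.
\end{equation}
Then the probability that a design is issued and one of the points \eqref{eq:pair} lies outside $K$ is at most $2\alpha'+2\eta'$.
\end{lemma}

\begin{proof}
Condition on a first sample in $E$ for which $x^{(1)}$ exists. The set $A=K_{x^{(1)}}-T_1$ is then fixed and satisfies the premise of \eqref{eq:cal}. By independence, $\xi_0-T_2$ still has law $\mu$. Thus $\xi_0+T_1-T_2\notin K_{x^{(1)}}$ with conditional probability at most $\alpha'$. So the first point fails with probability at most $\alpha'+\eta'$. Exchange the samples and add the two bounds.
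\end{proof}

\begin{lemma}\label{lem:subg}
There is an absolute constant $C$ with the following property. Let $U$ be a random vector with $\|v^\top U\|_{\psi_2}\le|v|/C$ for all $v$. If $A$ is closed and convex and $\gamma(A)\ge\beta\ge\frac34$, then $\bbP(U\in A)\ge\beta$.
\end{lemma}

\begin{proof}
Let $V=\{v:v^\top y\le1\text{ for all }y\in A\}$ and $h(y)=\sup_{v\in V}v^\top y$. By Lemma~\ref{lem:gauss}(1), $A$ contains the open ball of radius $z$ about the origin. Hence $A=\{h\le1\}$, and $|v|\le1/z$ on $V$. Also $0\in V$.

For $G\sim\gamma$, the variable $h(G)$ has a median at most $1$. Its variance is at most $z^{-2}$ by the Gaussian Poincar\'e inequality. So $\bbE h(G)\le1+1/z\le3$. The generic chaining tail bound and Talagrand's majorizing measure theorem \citep[Theorems~8.5.5 and~8.6.1]{Vershynin18} give an absolute constant $C_0$ such that, for $u\ge0$,
\[
\bbP\left(h(U)>\frac{C_0}{C}\Big(\bbE h(G)+u\sup_{v\in V}|v|\Big)\right)\le2e^{-u^2}.
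\]
Take $u=\sqrt{\log(2/\alpha)}$. The ratio $u/z$ is bounded on $\beta\in[\frac34,1)$, so the threshold is at most $1$ when $C$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
The cost inequality is convexity of $f(\cdot,\xi_0)$. If both points \eqref{eq:pair} lie in $K$, so does their midpoint $(\bar x,\xi_0)$. By Lemma~\ref{lem:swap}, it remains to verify \eqref{eq:cal}.

In case (a) it holds for all data with $\alpha'=\alpha$. In case (b) it holds on $\{\Gamma(\nX)\succeq S\}$ with $\alpha'=\alpha$, by Lemma~\ref{lem:gauss}(2) with $t=1$. In case (c), fix data with $\Gamma=\Gamma(\nX)\succeq C^2S$ and let $U_0\sim\mu$. Lemma~\ref{lem:subg}, applied to $\Gamma^{-1/2}U_0$ and $\Gamma^{-1/2}A$, gives $\alpha'=\alpha$.

In case (d), choose $\delta_n\to0$ such that the total variation distance exceeds $\delta_n$ with probability at most $\delta_n$. Outside that event, the premise of \eqref{eq:cal} gives $\cN(0,\Gamma/n)(A)\ge\beta-\delta_n$, which exceeds $\frac12$ for large $n$. Lemma~\ref{lem:gauss}(2) then gives $\cN(0,S/n)(A)\ge\beta-\delta_n$. Weak convergence to a nondegenerate Gaussian law is uniform over convex Borel sets \citep{Rao62}. Hence $\mu(A)\ge\beta-\delta_n-\delta_n'$, where $\delta_n'\to0$ does not depend on $A$. Take $\eta_n=2\delta_n+\delta_n'$ for large $n$.
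\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

The lower bounds rest on one family of linear programs. The Bayesian design attains the optimal cost by putting a profitable coordinate on a shortlist. A design that is equally cheap and also feasible has to detect that such a coordinate exists, and this takes twice the data.

Fix $\tau\in[\frac12,1]$, $\e\in(0,\frac1{10})$ and $0\le\kappa<(1-3\e)^2/(2\tau)$. Only $\tau=1$ is needed in this subsection. Put
\[
\omega=\frac{(1-3\e)^2}{2\tau}-\kappa>0,\qquad\theta=\kappa+\frac{(1-\e)^2}2,\qquad k=\lceil e^{\kappa a^2}\rceil,\qquad d=\lceil ke^{(1-\e)^2a^2/2}\rceil .
\]
All limits are as $a\to\infty$, and $\log d=\theta a^2+O(1)$. Let $\cX=\{(x,s):x\in[0,1]^d,\ \sum_ix_i\le k,\ s\ge0\}$ and consider
\begin{align*}\tag{LP}
\text{minimize}&\quad s-\xi^\top x\\
\text{s.t.}&\quad(4+\e)a\,x_i-4a-s\le\xi_i,\qquad i=1,\ldots,d.
\end{align*}
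Assumption~\ref{ass} holds. Write $\bbP_j,\bbE_j$ for the parameter $ae_j$, and $\bbP_0,\bbE_0$ for the parameter $0$. At $ae_j$ the true cost of a design is $-a+r_j$, where
\[
r_j=s+a(1-x_j)\ge0 .
\]

\begin{lemma}\label{lem:cheap}
Let $Y\sim\cN(\xi,I_d)$ and $q=\cN(Y,\sigma^2I_d)$ with $0<\sigma^2\le\tau$. Suppose $\alpha\ge3e^{-\omega a^2}$, where $\alpha$ may depend on $a$. Then the chance-constrained version of (LP) has an optimizer for every $Y$. Every choice of optimizer has integrable true cost at each $\xi$ and satisfies $\max_j\bbE_jr_j=o(a)$.
\end{lemma}

\begin{proof}
We have $\bPhi(u)\le\frac12e^{-u^2/2}$ for $u\ge0$, $k\le2e^{\kappa a^2}$, $d\le2ke^{a^2/2}$ and $\omega+\kappa\le1$. Therefore
\begin{equation}\label{eq:tails}
k\,\bPhi\big((1-3\e)a/\sigma\big)\le e^{-\omega a^2},\qquad d\,\bPhi(2a)\le2e^{(\kappa-3/2)a^2}\le2e^{-\omega a^2}.
\end{equation}
Let $s^*=3a+\max_i|Y_i|$. For any admissible $x$, the design $(x,s^*)$ violates each constraint with $q$-probability at most $\bPhi(2a)$, so it passes the chance constraint. The program may thus be restricted to $s\le s^*$, where its feasible set is nonempty and compact. Optimizers exist, all of them have $s\le s^*$, and their true costs are integrable.

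Under $\bbP_j$, let $E_j$ be the event that the coordinates of $Y$ are distinct and
\begin{enumerate}[label=(E\arabic*)]
\item $Y_j>(1-\e)a$;
\item fewer than $k$ indices $i\ne j$ have $Y_i>(1-\e)a$;
\item at least $k$ indices $i\ne j$ have $Y_i>(1-2\e)a$;
\item $\min_iY_i\ge-2a$.
\end{enumerate}
Condition (E1) fails with probability $\bPhi(\e a)$. By Markov's inequality, (E2) fails with probability at most $d\,\bPhi((1-\e)a)/k=O(1/a)$. The count in (E3) is binomial, and its mean divided by $k$ tends to infinity, so (E3) fails with probability $o(1)$ by Chebyshev's inequality. Condition (E4) is covered by \eqref{eq:tails}. Hence $\bbP_j(E_j)\to1$, and this probability does not depend on $j$.

On $E_j$, let $J$ index the $k$ largest coordinates of $Y$. They all exceed $(1-2\e)a$, and $j\in J$. The unique minimizer of the posterior cost $s-Y^\top x$ over all of $\cX$ is $(\mathbf 1_J,0)$. This design requires $\xi_i\ge\e a$ for $i\in J$ and $\xi_i\ge-4a$ for $i\notin J$. By (E4) and \eqref{eq:tails}, these requirements fail with $q$-probability at most $3e^{-\omega a^2}\le\alpha$. So $(\mathbf 1_J,0)$ is the unique optimizer, and $r_j=0$.

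Outside $E_j$ we have $r_j\le4a+\max_i|Y_i|$. This bound has second moment $O(a^2+\log d)=O(a^2)$. The Cauchy--Schwarz inequality gives $\bbE_jr_j\le O(a)\,\bbP_j(E_j^c)^{1/2}=o(a)$.
\end{proof}

The next lemma reduces feasibility to the classical problem of detecting one nonzero Gaussian mean \citep[see][]{IS03}.

\begin{lemma}\label{lem:test}
Fix $c>0$. Suppose a possibly randomized procedure for (LP) uses independent, identically distributed Gaussian observations with sample mean $W\sim\cN(\xi,I_d/c)$, and satisfies $\max_j\bbE_jr_j=o(a)$. Let $F$ be the event that its output is infeasible for $\xi=0$.
\begin{enumerate}
\item If $c<2\theta$, then $\bbP_0(F)\to1$.
\item If $c>2\theta$, then $\bbP_0(F)\ge\exp\{-(c/2-\theta)a^2-O(a)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $r_j<\e a/5$, then
\[
(4+\e)a\,x_j-4a-s=\e a-(4+\e)a(1-x_j)-s\ge\e a-5r_j>0,
\]
so $F$ occurs. By Markov's inequality, $\bar\bbP(F)\to1$ for the mixture $\bar\bbP=d^{-1}\sum_{j=1}^d\bbP_j$. Put $b=a\sqrt c$ and $V=\sqrt c\,W$. The likelihood ratio is
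\[
L=\frac{d\bar\bbP}{d\bbP_0}=\frac1d\sum_{i=1}^d\ell_i,\qquad\ell_i=e^{bV_i-b^2/2}.
\]
Under $\bbP_0$ the $\ell_i$ are independent with mean one.

(1) Choose $\nu\in(1,2]$ with $\nu c/2<\theta$. For independent centered variables, $\bbE|\sum_iU_i|^\nu\le2\sum_i\bbE|U_i|^\nu$ \citep{vBE65}. Also $|\ell_i-1|^\nu\le\ell_i^\nu+1$ and $\bbE_0\ell_i^\nu=e^{\nu(\nu-1)b^2/2}\ge1$. Hence
\[
\bbE_0|L-1|^\nu\le4\exp\{-(\nu-1)(\log d-\nu b^2/2)\}\to0,
\]
and $\bbP_0(F)\ge\bar\bbP(F)-\bbE_0|L-1|\to1$.

(2) Let $\Lambda=d^{-1}e^{b^2/2+b}+4$. Under $\bbP_j$, we have $V_j\le b+1$ with probability $\Phi(1)$, and $d^{-1}\sum_{i\ne j}\ell_i\le4$ with probability at least $\frac34$. So $\bar\bbP(L\le\Lambda)\ge\Phi(1)-\frac14>\frac12$. For large $a$,
\[
\bbP_0(F)\ge\Lambda^{-1}\,\bar\bbP(F\cap\{L\le\Lambda\})\ge\frac1{4\Lambda}.
\]
Finally, $\log\Lambda=(c/2-\theta)a^2+O(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
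For the lower bounds, use (LP) with $\Sigma=nI_d$ and $\tau=\sigma=1$. Then $\bar X_n\sim\cN(\xi,I_d)$ and $\bar X_N\sim\cN(\xi,I_d/c)$. When $\alpha\ge3e^{-\omega a^2}$, Lemma~\ref{lem:cheap} shows that all matching procedures satisfy the hypothesis of Lemma~\ref{lem:test}, with one common $o(a)$ bound.

(i) Since $c<2$, we can take $\e$ small and $\kappa$ close to $(1-3\e)^2/2$ so that $2\theta>c$. For fixed $\alpha$, the condition $\alpha\ge3e^{-\omega a^2}$ holds for large $a$. Lemma~\ref{lem:test}(1) gives $R_\beta(n,N)=1$.

(ii) Take any instance and use \eqref{eq:anti}. Write $Z=\bar X_N-\xi$ and
\[
Y_\pm=\xi+Z\pm G,\qquad U_\pm=\pm\frac{G}{c-1}-Z .
\]
Here $\mathrm{Cov}(Z)=\Sigma/N$ and $\mathrm{Cov}(G)=(c-1)\Sigma/N$. So each $Y_\pm$ has the law of $\bar X_n$, and $\tilde x$ matches by convexity of $f(\cdot,\xi)$. Taking the same sign throughout,
\[
\mathrm{Cov}(U_\pm,Y_\pm)=\frac\Sigma N-\frac\Sigma N=0,\qquad\mathrm{Cov}(U_\pm)=\frac{\Sigma}{n(c-1)},\qquad Y_\pm+U_\pm=\xi\pm\frac{c}{c-1}G .
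\]
In particular, $U_\pm$ is independent of $Y_\pm$. Given $Y_\pm$, the closed convex set $K_{x_n(Y_\pm)}-Y_\pm$ has $\cN(0,\Sigma/n)$-measure at least $\Phi(z)$. By Lemma~\ref{lem:gauss}(2) with $t=\sqrt{c-1}$, it contains $U_\pm$ with probability at least $\Phi(z\sqrt{c-1})$. Outside an event of probability at most $2\bPhi(z\sqrt{c-1})$, both points $(x_n(Y_\pm),\,\xi\pm\frac c{c-1}G)$ therefore lie in $K$. Their midpoint is $(\tilde x,\xi)$.

(iii) Since $\log\bPhi(u)\sim-u^2/2$, part (ii) gives $\liminf_{\beta\to1}\log R_\beta(n,N)/\log\alpha\ge c-1$. For the converse, take $\kappa=0$ and define $a$ by $\alpha=3e^{-\omega a^2}$, so that $a\to\infty$ as $\beta\to1$. Lemma~\ref{lem:test}(2) gives
\[
\limsup_{\beta\to1}\frac{\log R_\beta(n,N)}{\log\alpha}\le\frac{c/2-\theta}{\omega}=\frac{c-(1-\e)^2}{(1-3\e)^2}.
\]
Let $\e\to0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mf}}

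\begin{proof}
The condition $\lambda\ge\lambda^*(\Sigma)$ is equivalent to $\lambda D\succeq\Sigma$, so (a) follows from Theorem~\ref{thm:avg}(b).

For (b), let $D_0$ be the mean-field matrix of $\Sigma_0$ and $\lambda^*=\lambda^*(\Sigma_0)$. Choose $v$ with $\Sigma_0v=\lambda^*D_0v$ and $v^\top\Sigma_0v=n$, so that $v^\top D_0v=n/\lambda^*$. Take $d$ blocks $\xi^{[1]},\ldots,\xi^{[d]}$, and pose (LP) in the $d$ parameters $v^\top\xi^{[i]}$. Their estimate $Y$ from $n$ observations has covariance $I_d$. Their law under $q$ is $\cN(Y,\sigma^2I_d)$, with $\sigma^2=\lambda/\lambda^*<1$. Choose an optimizer that depends only on $Y$.

Let $\tau=\max\{\sigma^2,\frac12\}<1$. As $\e\to0$, the supremum of the admissible values of $\theta$ tends to $\frac12+\frac1{2\tau}>1$. Fix $\e$ and $\kappa$ with $\theta>1$. Since $r_j$ is affine in the design, Lemma~\ref{lem:cheap} shows that (AVG) has $\max_j\bbE_jr_j=o(a)$. It is a function of two independent copies of $Y$, so Lemma~\ref{lem:test}(1) applies with $c=2<2\theta$.
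\end{proof}

\subsection{Proof of Proposition~\ref{prop:known}}

\begin{proof}
Let $c=N/n<3/2$. Choose $\e\in(0,\frac1{10})$ and $0<\kappa<(1-2\e)^2/2$ with $\kappa+(1-\e)^2/4>c/2$. In this proof, set
\[
\rho=e^{-(1-\e)^2a^2/4},\qquad d=\lceil e^{\kappa a^2}/\rho\rceil,\qquad k=d\rho,\qquad\Sigma=nI_d,
\]
and let $a\to\infty$. The problem is to minimize $s$ over $(x,s)\in[0,1]^d\times[0,\infty)$ subject to $\varphi_i(x,\xi)\le s$ for $i=0,\ldots,d$, where
\[
\varphi_0=\frac1k\sum_{i=1}^d\big(\xi_i-(1-\e)a-\e a\,x_i\big)_+,\qquad\varphi_i=(4+\e)a\,x_i-4a-\xi_i\quad(i\ge1).
\]
The constraint on $\varphi_0$ is a system of linear inequalities, one for each subset of the summands. So this is a linear program with uncertain right-hand sides. Draw the true parameter as $\xi=a\mathbf 1_B$, where $B$ contains each index independently with probability $\rho$. Probabilities and expectations below include this draw.

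\emph{The Bayesian design is cheap.} Let $Y=\bar X_n=\xi+Z$, and let $\xi'=Y+G$ be a draw from the flat-prior posterior. Here $Z$ and $G$ are independent standard Gaussian vectors. Put $x_i=\mathbf 1\{Y_i>(1-\e)a\}$ and $M=\sum_{i=0}^d\varphi_i(x,\xi')_+$. We use the bound $\bbE(U-u)_+\le e^{-u^2/(2\sigma^2)}$, valid for $U\sim\cN(0,\sigma^2)$, $\sigma^2\le2$ and $u\ge0$.

Given $i\in B$, the $i$th summand of $\varphi_0(x,\xi')$ is $(Z_i+G_i+\e a(1-x_i))_+$. Its mean is at most $1+\e a\bPhi(\e a)\le2$. Given $i\notin B$, its mean is at most $\bbE(Z_i+G_i-(1-\e)a)_+\le\rho$. Hence $\bbE\varphi_0(x,\xi')\le3$.

For $i\ge1$, we have $\varphi_i(x,\xi')\le-G_i-(1-2\e)a$ when $x_i=1$, and $\varphi_i(x,\xi')\le-Z_i-G_i-4a$ when $x_i=0$. The event $x_i=1$ is independent of $G$ and has probability at most $2\rho$. Therefore
\[
\sum_{i=1}^d\bbE\,\varphi_i(x,\xi')_+\le2ke^{-(1-2\e)^2a^2/2}+de^{-4a^2}\to0,
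\]
and $\bbE M\le4$ for large $a$. By Markov's inequality, the design $(x,\,\bbE[M|Y]/\alpha)$ passes the chance constraint. By compactness an optimizer exists for every $Y$. Its cost grows at most linearly in $|Y|$ and has expectation at most $4/\alpha$.

\emph{A cheap design is infeasible.} Let $(x,s)$ now be the output of a matching procedure. Then $\bbE s\le4/\alpha$, so $s\le\e^2a/20$ with probability $1-o(1)$. Define $\hat B=\{i:1-x_i\le\e/5\}$. Suppose that $s\le\e^2a/20$ and the design is truly feasible. For $i\notin B$, the constraint $\varphi_i\le s$ gives
\[
1-x_i\ge\frac{\e-\e^2/20}{4+\e}>\frac\e5,
\]
so $\hat B\subseteq B$. The constraint $\varphi_0\le s$ gives $|B\setminus\hat B|\,\e^2a/5\le ks$, so $|B\setminus\hat B|\le k/4$.

Let $W=\bar X_N$ and $J=\{i:W_i\le a\}$. The count $|B\cap J|$ is binomial with mean $k/2\to\infty$, so it is at least $3k/8$ with probability $1-o(1)$. Consequently
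\begin{equation}\label{eq:known}
\bbP(\text{the design is feasible})\le\bbP\big(\hat B\cap J\subseteq B,\ |\hat B\cap J|\ge k/8\big)+o(1).
\end{equation}
Condition on the data and on any randomization. Then $\hat B\cap J$ is fixed and the events $\{i\in B\}$ are independent. For $i\in J$, the conditional odds against $i\in B$ are
\[
\frac{1-\rho}\rho\,e^{-caW_i+ca^2/2}\ \ge\ h:=\frac{1-\rho}\rho\,e^{-ca^2/2}.
\]
For $k\ge8$, the probability on the right of \eqref{eq:known} is thus at most $(1+h)^{-k/8}\le(1+kh/8)^{-1}$. By the choice of $\kappa$, $kh=d(1-\rho)e^{-ca^2/2}\to\infty$. So the violation probability, averaged over $B$, tends to one uniformly over matching procedures. The same is then true of its supremum over $\xi$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bilinear}}

\begin{proof}
(a) Let $x=(t,v)$ with $t\in[0,2]$ and $v$ in the closed unit ball of $\bbR^{d-1}$. Take cost $-t$, the constraint $\xi^\top x\le1$, $\Sigma=nI_d$ and $\xi_0=e_1$. The point $x=0$ always passes the chance constraint, so an optimizer exists. Write $\bar X_n=(Y_1,Y')$. The point $(2,-Y'/|Y'|)$ passes exactly when $2Y_1-|Y'|+z\sqrt5\le1$. This has probability tending to one as $d\to\infty$. A matching procedure therefore has $\bbE_{\xi_0}t\to2$. Since $t\le2$, it follows that $\bbP_{\xi_0}(t>1)\to1$. The true constraint is $t\le1$.

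(b) Each $K_x$ is closed and convex. The verification of \eqref{eq:cal} in the proof of Theorem~\ref{thm:avg} did not involve $K$, so Lemma~\ref{lem:swap} applies. Put $\Delta=T_1-T_2$. When both points \eqref{eq:pair} lie in $K$, convexity of $h_i$ gives
\[
0\ge\tfrac12g_i(x^{(1)},\xi_0+\Delta)+\tfrac12g_i(x^{(2)},\xi_0-\Delta)\ge g_i(\bar x,\xi_0)+\tfrac12\Delta^\top B_i\big(x^{(1)}-x^{(2)}\big)
\]
for every $i$, which is the claim.
\end{proof}

\end{document}
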